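\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\X}{\mathbb{X}}

\begin{document}

\title{An Elementary Proof of Second-Order Efficiency for a Sequential Learning Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sequential procedure of Hu, Zhuang and Zhao for estimating the coefficients of a normal linear model with a prescribed risk. The known expansion of its expected sample size rests on nonlinear renewal theory. We give a short, self-contained proof of this expansion and of the accompanying risk formula, under the original assumptions. The main observation is that the procedure stops at a given stage exactly when a chi-square variable falls into a short random interval that is independent of it. No renewal theorem and no central or local limit theorem is needed.
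\end{abstract}

\section{Introduction}\label{Sect1}

The accuracy of a least squares estimator depends on the error variance. When that variance is unknown, a sample size chosen in advance cannot guarantee a prescribed risk, and the data must decide when sampling ends. One then asks how many extra observations this costs on average, and whether the target risk is attained.

Such questions go back to the two-stage method of \citet{Stein1945} and the purely sequential rules of \citet{Anscombe1953} and \citet{CR1965}. \citet{Mukhopadhyay1974} treated regression parameters, and \citet{Hall1983} reduced the number of sampling operations by finishing with a single batch. \citet{HZ2022} combined this acceleration with sampling in groups of size $k$. \citet{HZZ2023} adapted the combined scheme to the linear model. Their main theorem determines the expected projected sample size up to $o(1)$ and shows that the achieved risk is asymptotic to its target.

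The difficult part of that theorem is the expected sample size. Its proof invokes Theorem 2.1 of \citet{HZ2022}, which in turn refers to Theorem 2.4 of \citet{Woodroofe1977}. The underlying task is to find the mean overshoot of a random walk at a curved boundary. \citet{Woodroofe1976,Woodroofe1977} did this by conditioning on the position of the walk, looking backward in time, and summing local limit approximations over the possible crossing times. \citet{LS1977,LS1979} instead extended renewal theorems to random walks with slowly changing perturbations; see also \citet{HW1982} and \citet{KW2006}. On either route, the limit laws are supplemented by uniform integrability arguments, and fluctuation theory supplies the constant.

In this paper, we prove the whole theorem without that theory. We retain from the works above the reduction to the overshoot by Wald's identity and the idea of looking backward from the crossing. The simplification comes from the independence of the length and the direction of a standard normal vector. It allows us to write the event of stopping at stage $n$ as
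\[
\{0\le R_n<H_n\},
\]
where $R_n$ is the signed overshoot and $H_n$ is bounded above and \emph{independent of $R_n$}. The density of $R_n$ is explicit and almost constant on this interval, so its height cancels from the conditional mean of the overshoot. We never have to approximate the probability of stopping at a typical stage, nor sum such approximations. Apart from basic facts about normal vectors and convergence in distribution, we use only the law of large numbers, Chernoff's bound, and Wald's two identities. The constant is evaluated by short classical arguments from \citet{Kac1954} and \citet{Kingman1962}, which we include.

Section \ref{Sect2} describes the procedure and states the theorem. Section \ref{Sect3} contains the proof, and Section \ref{Sect4} comments on its scope.

\section{Sequential Point Estimation in a Linear Model}\label{Sect2}

Suppose that the first $n$ observations follow the model
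\[
\bm Y_n=\X_n\bm\beta+\bm\varepsilon_n,
\]
where $\bm\beta\in\mathbb R^p$, $\bm\varepsilon_n=(\varepsilon_1,\dots,\varepsilon_n)'$, and the errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma^2>0$ unknown. Each observation adds a row to the nonrandom design matrix $\X_n$, which has rank $p$ for $n\ge p+1$. The usual estimators are
\[
\hat{\bm\beta}_n=(\X_n'\X_n)^{-1}\X_n'\bm Y_n,\qquad
S_n^2=(n-p)^{-1}\|\bm Y_n-\X_n\hat{\bm\beta}_n\|^2 .
\]
The loss and its expectation are
\begin{equation}\label{loss}
L(\bm\beta,\hat{\bm\beta}_n)=n^{-1}(\hat{\bm\beta}_n-\bm\beta)'(\X_n'\X_n)(\hat{\bm\beta}_n-\bm\beta),
\qquad
\E[L(\bm\beta,\hat{\bm\beta}_n)]=n^{-1}p\sigma^2 .
\end{equation}
Thus the optimal sample size for a target risk $b>0$ is $n^*=b^{-1}p\sigma^2$.

Fix $0<\rho\le1$ and an integer $k\ge1$, and take a pilot sample of size $m=m_0k+p$, where $m_0$ is a positive integer. The procedure $\mathcal P(\rho,k)$ of \citet{HZZ2023} is given by
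\begin{equation}\label{proc}
\begin{split}
T&=\inf\{n\ge0:\ m+kn\ge\rho b^{-1}pS^2_{m+kn}\},\\
N^*&=\rho^{-1}(m+kT),\qquad N=\lceil N^*\rceil .
\end{split}
\end{equation}
In words, one adds $T$ groups of size $k$ to the pilot sample, enlarges the sample to size $N$, and reports $\hat{\bm\beta}_N$. All limits are taken with $p,k,\rho,\sigma$ fixed and
\begin{equation}\label{limop}
m_0\to\infty,\qquad b=b(m)=O(m^{-r}),\qquad n^*=O(m^r),\qquad \limsup\frac{m}{n^*}<\rho,
\end{equation}
for a constant $r>1$. We write $x^+=\max(x,0)$.

\begin{theorem}[{\citealp[Theorem 2.1]{HZZ2023}}]\label{Thm}
Under \eqref{limop}, the procedure \eqref{proc} satisfies
\begin{equation}\label{eff}
\E[N^*-n^*]=\rho^{-1}\eta(k)+o(1),
\end{equation}
where
\[
\eta(k)=\frac{k-2}{2}-\sum_{n=1}^\infty n^{-1}\E\big[(\chi^2_{kn}-2kn)^+\big],
\]
and
\begin{equation}\label{regret}
\E[L(\bm\beta,\hat{\bm\beta}_N)]=b+o(b).
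\end{equation}
\end{theorem}

We have corrected two misprints in the original formulation. The summation index in $\eta(k)$ is printed there as $i$, and the matrix in the loss as $(\X_n'\X_n)^{-1}$. The risk $n^{-1}p\sigma^2$, which is used throughout that paper, requires the matrix $\X_n'\X_n$. With the inverse, an intercept-only model would have risk $\sigma^2/n^3$.

\section{Proofs}\label{Sect3}

We first express the stopping rule through a random walk, using the recursive residuals of \citet{BDE1975} in geometric form. The space $\{\bm v\in\mathbb R^n:\X_n'\bm v=\bm 0\}$ has dimension $n-p$, and these spaces increase with $n$ when vectors are padded with zeros. Choose an orthonormal sequence whose first $n-p$ members span the $n$th space, for every $n\ge p+1$. The coordinates $Z_1,Z_2,\dots$ of $(\varepsilon_1,\varepsilon_2,\dots)/\sigma$ along this sequence are i.i.d.\ $N(0,1)$, and
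\begin{equation}\label{helmert}
(n-p)S_n^2=\sigma^2\sum_{j=1}^{n-p}Z_j^2,\qquad
(Z_1,\dots,Z_{n-p})\text{ is independent of }\hat{\bm\beta}_n .
\end{equation}
The independence holds because these coordinates are uncorrelated with $\X_n'\bm\varepsilon_n$. Put
\[
W_n=\sum_{j=1}^{kn}Z_j^2,\qquad \bar W_n=\frac{W_n}{kn},\qquad
a=\rho n^*,\qquad u_n=\frac{kn+p}{a},\qquad c_n=kn\,u_n .
\]
The steps of $W_n$ are i.i.d.\ $\chi^2_k$, with mean $k$ and variance $2k$. Since $S^2_{kn+p}=\sigma^2\bar W_n$, the variable $t=T+m_0$ satisfies
\[
t=\inf\{n\ge m_0:\bar W_n\le u_n\}=\inf\{n\ge m_0:W_n\le c_n\},
\]
and it is finite almost surely by the strong law. Write
\[
\Delta=kt+p-a=\rho(N^*-n^*),\qquad R_n=c_n-W_n .
\]
Then \eqref{eff} asserts that $\E[\Delta]\to\eta(k)$.

Let $\delta=m_0^{-1/4}$, and define the finite set of typical stages
\[
J=\{n:\ u_n\ge1-\delta,\ u_{n-1}\le1+\delta\}.
\]
By \eqref{limop}, $a\to\infty$ and $\limsup u_{m_0}<1$. Hence, uniformly over $n\in J$,
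\[
kn/a\to1,\qquad n-m_0\to\infty,\qquad c_n-c_{n-1}=k(2kn-k+p)/a\to2k .
\]
From now on, $b$ is so small that $u_{m_0}<1-\delta$ and $c_n-c_{n-1}\le3k$ for all $n\in J$. The following lemma disposes of all other stages. Here $\E[Q;A]$ denotes the integral of $Q$ over the event $A$.

\begin{lemma}\label{tail}
If $|Q|\le C(a+t)^q$, with constants $C,q>0$ not depending on $b$, then $\E[|Q|;t\notin J]\to0$.
\end{lemma}

\begin{proof}
Suppose that $t=n\notin J$. If $u_n<1-\delta$, then $\bar W_n<1-\delta$. Otherwise $u_{n-1}>1+\delta$, so $n-1>m_0$ and $\bar W_{n-1}>u_{n-1}>1+\delta$. Since $\E[e^{\lambda(Z_1^2-1)}]\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, Chernoff's bound with $\lambda=\pm\delta/4$ gives
\[
\Prob(|\bar W_j-1|>\delta)\le2e^{-kj\delta^2/8}\le2e^{-\sqrt j/8},\qquad j\ge m_0 .
\]
As $a=O(m_0^r)$ and $t\ge m_0$, the expectation is at most a constant times $\sum_{n\ge m_0}n^{rq}e^{-\sqrt{n-1}/8}$. This is the tail of a convergent series.
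\end{proof}

We now reduce \eqref{eff} to the mean of the overshoot $R_t$. We always have $0\le R_t\le c_t$. When $t\in J$, we also have $W_t\ge W_{t-1}>c_{t-1}$, so $R_t\le3k$. Lemma \ref{tail} therefore gives $\E[R_t^2]=O(1)$, and it also gives $\E[kt]\sim a$. Wald's identities hold for every stopping time of finite mean and i.i.d.\ steps of finite variance \citep{CRT1965}. Here they read
\[
\E[W_t-kt]=0,\qquad \E[(W_t-kt)^2]=2\E[kt]\sim2a .
\]
We apply them to
\begin{equation}\label{basic}
\frac{kt}{a}\,\Delta=c_t-kt=(W_t-kt)+R_t .
\end{equation}
By the triangle inequality in $L^2$, the second moment of the right side is asymptotic to $2a$. On the left, $kt/a\to1$ uniformly on $\{t\in J\}$, and Lemma \ref{tail} covers the complement. Thus
\begin{equation}\label{var}
\E[\Delta^2]\sim2a .
\end{equation}
Taking first moments in \eqref{basic}, with $kt=a-p+\Delta$, we obtain
\begin{equation}\label{reduction}
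(1-p/a)\,\E[\Delta]=\E[R_t]-\E[\Delta^2]/a=\E[R_t]-2+o(1).
\end{equation}

It remains to show that $\E[R_t]\to\eta(k)+2$. On $J$ the boundary $c_n$ has slope close to $2k$, and the limit will be expressed through
\[
H=\inf_{i\ge1}\,(2ki-W_i).
\]
The next lemma is classical. Its first half is the moment calculation used by \citet{Kingman1962} for queues. Its second half is the formula of \citet{Kac1954} for the expected maximum, with the argument credited to Dyson.

\begin{lemma}\label{constant}
$\E[H^+]=k$ and $\E[(H^+)^2]=2k\{\eta(k)+2\}$.
\end{lemma}

\begin{proof}
Let $\xi_i=W_i-2ki$, with $\xi_0=0$, and let $M=\sup_{i\ge0}\xi_i=(-H)^+$. All moments of $M$ are finite, because $\E[e^{M/4}]\le\sum_i\E[e^{\xi_i/4}]=\sum_i(2/e)^{ki/2}<\infty$. Separating the first step gives $H=-\xi_1-M'$, where $M'$ is independent of $\xi_1$ and distributed as $M$. Therefore
\[
\E[H^+]=\E[H]+\E[M]=k,\qquad
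\E[(H^+)^2]=\E[H^2]-\E[M^2]=k^2+2k-2k\E[M].
\]

To find $\E[M]$, let $M_n=\max_{0\le i\le n}\xi_i$. If $\xi_n\le0$, then $M_n=M_{n-1}$. If $\xi_n>0$, then $M_n=\xi_1+\max_{1\le i\le n}(\xi_i-\xi_1)$. A cyclic shift of the $n$ steps preserves $\xi_n$ and turns this last maximum into $M_{n-1}$. By exchangeability,
\[
\E[M_n-M_{n-1}]=\E[\xi_1;\xi_n>0]=n^{-1}\E[\xi_n^+].
\]
Summing over $n$ gives $\E[M]=(k-2)/2-\eta(k)$, and the lemma follows.
\end{proof}

The following lemma takes the place of the nonlinear renewal theorem.

\begin{lemma}\label{overshoot}
Uniformly over $n\in J$, we have $\E[R_t\mid t=n]\to\eta(k)+2$.
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary choice of $n=n(b)\in J$. Define
\[
h_i=c_n-c_{n-i}\frac{W_n}{W_{n-i}},\qquad H_n=\min_{1\le i\le n-m_0}h_i .
\]
Note that $H_n\le h_1\le c_n-c_{n-1}\le3k$. The inequality $W_{n-i}>c_{n-i}$ is equivalent to $R_n<h_i$, so
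\begin{equation}\label{key}
\{t=n\}=\{0\le R_n<H_n\}.
\end{equation}
Now $R_n$ depends only on the length of the standard normal vector $(Z_1,\dots,Z_{kn})$, and $H_n$ depends only on its direction. Hence they are independent. Moreover, since $W_n\sim\chi^2_{kn}$ and $c_n/(kn)\to1$, the density $g_n$ of $R_n$ satisfies
\[
\frac{g_n(x)}{g_n(0)}=\Big(1-\frac{x}{c_n}\Big)^{kn/2-1}e^{x/2}\to1
\qquad\text{uniformly for }0\le x\le3k .
\]
Conditioning on $H_n$ and cancelling $g_n(0)$, we get
\begin{equation}\label{ratio}
\E[R_t\mid t=n]
=\frac{\E\big[\int_0^{H_n^+}x\,g_n(x)\,dx\big]}{\E\big[\int_0^{H_n^+}g_n(x)\,dx\big]}
=\{1+o(1)\}\,\frac{\E[(H_n^+)^2]}{2\E[H_n^+]} .
\end{equation}
As $H_n^+$ is bounded, Lemma \ref{constant} finishes the proof once we know that $H_n\to H$ in distribution. This also shows that the denominators are positive for small $b$.

Let $\bar V_i=(W_n-W_{n-i})/(ki)$. Reversing the order of the steps shows that $(\bar V_i)_{i\le n}$ is distributed as $(\bar W_i)_{i\le n}$. From $c_n-c_{n-i}=ki(kn/a+u_{n-i})$, we have
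\begin{equation}\label{hi}
h_i=ki\left\{\frac{kn}{a}+u_{n-i}\Big(1-\frac{\bar V_i}{\bar W_{n-i}}\Big)\right\}.
\end{equation}
Fix $\ell\ge9$. For $i\le\ell$, the quantities $kn/a$, $u_{n-i}$ and $\bar W_{n-i}$ tend to $1$, the last in probability. So $\min_{i\le\ell}h_i$ converges in distribution to $\min_{1\le i\le\ell}(2ki-W_i)$.

For the remaining indices $\ell<i\le n-m_0$, take $b$ so small that $m_0\ge\ell$ and $kn/a-u_n/2\ge1/3$. Outside an event of probability at most
\[
\pi_\ell=2\,\Prob\Big(\sup_{j\ge\ell}|\bar W_j-1|>1/5\Big),
\]
all these indices satisfy $\bar V_i/\bar W_{n-i}\le3/2$, and then \eqref{hi} gives $h_i\ge ki/3>3k\ge h_1$. Thus $\Prob(H_n\ne\min_{i\le\ell}h_i)\le\pi_\ell$. As $\ell\to\infty$, the strong law gives $\pi_\ell\to0$, while $\min_{1\le i\le\ell}(2ki-W_i)$ decreases to $H$. Hence $H_n\to H$ in distribution.
\end{proof}

By Lemmas \ref{tail} and \ref{overshoot},
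\[
\E[R_t]=\{\eta(k)+2+o(1)\}\,\Prob(t\in J)+o(1)\to\eta(k)+2 .
\]
Substituting this in \eqref{reduction} gives $\E[\Delta]\to\eta(k)$, which proves \eqref{eff}.

For \eqref{regret}, we use the independence argument that \citet{HZZ2023} take from \citet{Mukhopadhyay1974}. The event $\{N=n\}$ is a union of events $\{t=j\}$ with $kj+p\le n$. It is thus determined by $Z_1,\dots,Z_{n-p}$, and by \eqref{helmert} it is independent of $\hat{\bm\beta}_n$. Consequently, \eqref{loss} yields
\begin{equation}\label{achieved}
\E[L(\bm\beta,\hat{\bm\beta}_N)]=\sum_{n\ge m}n^{-1}p\sigma^2\,\Prob(N=n)=b\,\E[n^*/N].
\end{equation}
The ratio $n^*/N$ tends to $1$ uniformly on $\{t\in J\}$ and never exceeds $a/\rho$. By Lemma \ref{tail}, its mean tends to $1$. This proves \eqref{regret} and completes the proof of Theorem \ref{Thm}.\qed

\section{Concluding Remarks}\label{Sect4}

The proof covers every $k\ge1$ and every $0<\rho\le1$, and it explains the two parts of $\eta(k)$. The overshoot contributes $\E[(H^+)^2]/(2\E[H^+])$, which is the mean of a uniform point in a length-biased copy of $[0,H^+]$. The curvature of the boundary contributes $-2$ through \eqref{var}.

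The same estimates sharpen \eqref{regret}. In the identity
\[
n^*\Big(\frac{n^*}{N}-1\Big)=-(N-n^*)+\frac{(N-n^*)^2}{N},
\]
the first term on the right has bounded mean by \eqref{eff}, and the second by \eqref{var} and Lemma \ref{tail}. By \eqref{achieved}, the achieved risk is therefore $b+O(b^2)$.

Nonlinear renewal theory remains more general, since it allows other step distributions and pilot samples of fixed size. Our argument uses the growing pilot sample assumed in \eqref{limop}, and it relies on the normal errors of the model for the independence of the two variables in \eqref{key}.

\end{document}
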